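# Input uncertainty propagation through ReLU networks with polylogarithmically many Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input of a trained neural network is noisy, its output law can be estimated by splitting the input into Gaussian components and propagating each one by moment matching. The guarantee of Monchot et al. (2023) bounds the limiting 2-Wasserstein error by a positive constant. Later methods based on quantization reach any accuracy $\varepsilon$, but need polynomially many components in $1/\varepsilon$. We prove that, for every piecewise affine network, $O(\log^{2r}(1/\varepsilon))$ components suffice, where $r$ is the largest rank of the Jacobian on the support of the input. The implied constant does not depend on the trained weights. A single mixture with $O(\log^2(1/\varepsilon))$ components recovers all output marginals, and this order is optimal. For the joint law, $\Omega(\log^{3r/2}(1/\varepsilon))$ components can be necessary. The construction converges for every Lipschitz network, and for smooth activations it attains the optimal worst-case polynomial exponent.

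## 1. Introduction

Noise on the input of a trained network $f$ makes its prediction random. Prediction intervals and failure probabilities depend on the whole law $P_Y$ of $Y=f(X)$, which is often far from Gaussian even when $X$ is Gaussian. Gaussian mixtures describe such laws conveniently, provided that the number of components stays small.

Monchot et al. (2023) build a mixture by applying a fixed splitting rule $s$ times to $P_X$ and propagating each component by moment matching. Their main result (Proposition 3.4 and Corollary 3.5) is

$$\limsup_{s\to\infty}W_2(P_Y,P_{\tilde Y^{[s]}})\le L_{2,2}\,\epsilon_{0,1}\Big(C+\frac{R\sqrt{\lambda_R}}{1-\tilde\sigma}\Big).\tag{1}$$

Here $L_{2,2}$ is the Lipschitz constant of $f$, and $\lambda_1\ge\dots\ge\lambda_R$ are the nonzero eigenvalues of the input covariance. The numbers $\epsilon_{0,1}>0$ and $\tilde\sigma<1$ are the error and the contraction factor of the rule, and $C$ depends on $\tilde\sigma$ and the eigenvalues.

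The floor in (1) is real. Under repeated splitting, the means stay bounded while the variances vanish, so the error does not tend to zero even when $f$ is the identity. A finer rule lowers the floor, but (1) does not say how many components a given accuracy requires.

We answer this question with a new Split&Merge procedure. For networks with ReLU or Leaky ReLU activations, it replaces (1) by

$$W_2(P_Y,P_{\tilde Y})\le L_{2,2}\sqrt{\lambda_1}\,\exp\big(-c\,M^{1/(2r)}\big)\tag{2}$$

once the number $M$ of components is large enough. The constant $c>0$ depends only on $R$ and the architecture. The rank $r$ is at most the smaller of $R$ and the output dimension.

Section 3 presents the procedure and its guarantees, and Section 4 gives lower bounds that apply to all Gaussian mixtures. The proofs are in Appendix A.

## 2. Related Work: Propagation and approximation with Gaussian mixtures

**Propagation with error guarantees.** Adams et al. (2026) and Figueiredo et al. (2025) obtain arbitrarily small Wasserstein error by quantizing the law before applying a nonlinear map. For a network with deterministic weights, the estimate is then discrete, as is a Monte Carlo estimate. In the setting of (2), $P_Y$ has a part with a density on an $r$-dimensional affine subspace. Every law with $M$ atoms therefore has error at least of order $M^{-1/r}$ (see Graf & Luschgy, 2000). The rate (2) is beyond the reach of any such method.

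Kofnov et al. (2025) bound the output distribution function using the linear regions of a ReLU network. Chaudhari & Moura (2025) express the output law through Gaussians truncated to these regions. Neither representation is a Gaussian mixture.

**Splitting and merging.** LeGrand & Ferrari (2022) split components recursively near the boundary of a region, and Kulik & LeGrand (2024) choose splitting directions from the nonlinearity of the map. Darijani et al. (2026) construct closed-form mixtures from triangulations. Reducing a location mixture by matching moments is classical (Ghosal & van der Vaart, 2001), and Ma et al. (2024) determine the optimal sizes on the line. Our merging step adapts this idea to covariances whose eigenvalues range over many scales.

**Approximation near singularities.** Geometric refinement towards a singularity gives root-exponential rates for rational functions (Newman, 1964) and Gaussian expansions (Kutzelnigg, 1994). It also underlies $hp$ finite elements (Guo & Babuška, 1986), and we borrow the same principle.

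The closest recent result we know is *Sharp Gaussian Approximation on the Line* (2026). It finds exact root-exponential rates for uniform approximation by signed sums of Gaussians, for instance $\exp(-(\pi+o(1))\sqrt M)$ for $|x|$ on $[-1,1]$. We therefore do not claim the appearance of $\sqrt M$ on the line as new. Our upper bounds concern positive mixtures in every dimension and are uniform over network weights. Our lower bounds hold in a metric weaker than $W_2$, to which a uniform-norm lower bound does not directly transfer. The one-dimensional proof uses Newman's geometric nodes and zero counting under the heat flow (Karlin, 1968; Kalai et al., 2010).

## 3. Proposed Method

We fix the notation in Section 3.1, describe the procedure in Section 3.2, and state its guarantees in Section 3.3.

### 3.1. Framework

Let $f:\mathbb R^d\to\mathbb R^{d'}$ be $L_{2,2}$-Lipschitz, and let $X$ be Gaussian with covariance of rank $R\ge1$. Write $X=\mu+\Gamma Z$, with $Z\sim\gamma=\mathcal N(0,I_R)$ and $\|\Gamma\|=\sqrt{\lambda_1}$. We work with
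$$F(z)=f(\mu+\Gamma z),$$
which is $\Lambda$-Lipschitz for $\Lambda=L_{2,2}\sqrt{\lambda_1}$. The image of a measure $\nu$ under $F$ is denoted by $F_\#\nu$.

Mixtures have nonnegative weights summing to one, and their covariances may be singular. Given an input mixture $\sum_{i=1}^Mw_i\mathcal N_i$ on $\mathbb R^R$, its *moment-matched output* is
$$P_{\tilde Y}=\sum_{i=1}^M w_i\,\mathcal N\big(\mathbb E_{\mathcal N_i}F,\ \mathrm{Cov}_{\mathcal N_i}F\big).$$
This is the propagation rule used in (1).

We call $f$ *$(K,H)$-piecewise affine* if $\mathbb R^d$ has a partition into at most $K$ sets on which $f$ is affine, each defined by at most $H$ strict or non-strict affine inequalities. A network with $H$ ReLU or Leaky ReLU neurons qualifies, with one set per activation pattern, so that $K\le2^H$. Max pooling is covered by adding its comparisons to the inequalities.

The map $F$ inherits such a partition. We let $r\le\min(R,d')$ be the largest rank of its Jacobian on the pieces with nonempty interior.

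### 3.2. Split&Merge by conditioning

Fix $T\ge1$ and put $a=4T$. Subdivide $[-T,T]^R$ into $N$ nondegenerate simplices with disjoint interiors. For a simplex $S$ with vertices $v_0,\dots,v_R$, let $\beta_0,\dots,\beta_R$ be its barycentric coordinates, viewed as affine functions on $\mathbb R^R$.

- **Step 1: splitting.** Draw $Z\sim\gamma$. Independently, draw i.i.d. variables $U_0,\dots,U_R$ with density proportional to $u^{-1}e^{-a^2(u-1)^2/2}$ on $[1/2,3/2]$. If $Z$ is in the interior of $S$, record the label $\theta=(S,s)$, where $s_j=\beta_j(Z)/U_j$. Associate with $\theta$ the Gaussian $\mathcal N_\theta$ whose density is proportional to $e^{-V_\theta/2}$, where
$$V_\theta(z)=\|z\|^2+a^2\sum_{j=0}^R\Big(\frac{\beta_j(z)}{s_j}-1\Big)^2.\tag{3}$$

- **Step 2: pruning.** Call $\theta$ *admissible* if $\min_zV_\theta(z)\le T^2$ and $\min_js_j\ge e^{-T^2}$. Let $\pi$ be the law of the label, conditional on its being defined and admissible.

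- **Step 3: merging.** Replace $\pi$ by a finitely supported law $\sum_iw_i\delta_{\theta_i}$ that preserves certain Fourier coefficients of the propagated components. These coefficients are specified in Appendix A.2.

- **Step 4: propagation.** Return the moment-matched output of $\sum_iw_i\mathcal N_{\theta_i}$.

The label is a noisy measurement of the distances from $Z$ to the facets of its simplex. Given the label, $Z$ is Gaussian up to an exponentially unlikely truncation. The split is therefore almost exact, and each component stays almost entirely in one simplex.

The components have the shape of the Dikin ellipsoids of interior point methods: they are thin across a nearby facet and long along it. Their images under an affine map of rank $r$ fall into $O(T^{2r})$ classes, and each class can be merged into $O(T^{2r})$ components.

### 3.3. Theoretical guarantees

#### 3.3.1. Upper bound

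The first statement applies to any Lipschitz network. The constants $A_R$ and $C_R$ depend only on $R$.

**Proposition 3.1.** *Let $0<\varepsilon\le1/2$ and $T^2=A_R\log(1/\varepsilon)$. Suppose that for each of the $N$ simplices $S$ there is a $\Lambda$-Lipschitz affine map $F_S$ with $\|F-F_S\|\le\eta\le\Lambda$ on $S$.*

*(a) If every $F_S$ has rank at most $r$, there is an input mixture with $M\le C_RN\log^{2r}(1/\varepsilon)$ components such that*
$$W_2(P_Y,P_{\tilde Y})\le2\eta+\Lambda\varepsilon.$$

*(b) There is an input mixture with $M\le C_RNd'\log^2(1/\varepsilon)$ components such that*
$$W_2(P_{Y_k},P_{\tilde Y_k})\le2\eta+\Lambda\varepsilon\qquad\text{for all }k=1,\dots,d'.$$

*If $\eta=0$, the linearized output $P_{\bar Y}=\sum_iw_i(F_{S_i})_\#\mathcal N_{\theta_i}$ is moreover within $\varepsilon$ of $P_Y$ in total variation, jointly in (a) and for each marginal in (b).*

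Appendices A.1 to A.3 contain the proof.

#### 3.3.2. Convergence rates

For a piecewise affine network, we can take $\eta=0$ with a number of simplices that is bounded independently of $\varepsilon$. This gives the main result.

**Theorem 3.2.** *Let $f$ be $(K,H)$-piecewise affine, let $N=K(H+2R)^R$, and let $0<\varepsilon\le1/2$.*

*(a) There is an input mixture with*
$$M\le C_RN\log^{2r}(1/\varepsilon)\qquad\text{and}\qquad W_2(P_Y,P_{\tilde Y})\le L_{2,2}\sqrt{\lambda_1}\;\varepsilon.$$

*(b) There is an input mixture with*
$$M\le C_RNd'\log^2(1/\varepsilon)\qquad\text{and}\qquad\max_kW_2(P_{Y_k},P_{\tilde Y_k})\le L_{2,2}\sqrt{\lambda_1}\;\varepsilon.$$

*If each component is instead propagated through the linearization of $F$ at its mean, the corresponding total variation errors are at most $\varepsilon$.*

For $r\ge1$, solving for $\varepsilon$ gives (2). The total variation statement controls the probability of every event, and in particular the coverage of every prediction interval.

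If a softmax or sigmoid layer follows $f$, it can be applied to the resulting mixture. The image is no longer a Gaussian mixture, but neither error increases.

The floor in (1) also disappears under the original Lipschitz assumption.

**Corollary 3.3.** *For every Lipschitz network, $W_2$ error $\varepsilon$ is attained with $O(\varepsilon^{-R}\log^{R/2}(1/\varepsilon))$ components. If $f$ also has a Lipschitz Jacobian, $O(\varepsilon^{-R/2}\log^{5R/2}(1/\varepsilon))$ components suffice. The constants may depend on $F$.*

The first rate is that of input quantization up to logarithms, and is included for completeness. Theorem 3.2 and Corollary 3.3 are proved in Appendix A.3.

## 4. Optimality

The following bounds apply to all Gaussian mixtures $Q$ on the output space, however they are constructed. We use the bounded Lipschitz distance
$$d_{\rm BL}(P,Q)=\sup\Big\{\Big|\int h\,d(P-Q)\Big|:\ |h|\le1,\ \mathrm{Lip}(h)\le1\Big\}\le\min(W_2,\,2\,\mathrm{TV}).$$

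### 4.1. A single output

**Proposition 4.1.** *Let $f$ be piecewise affine with $d'=1$. Suppose that the absolutely continuous part of $P_Y$ has no real-analytic density on $\mathbb R$. Then there is $C<\infty$ such that every mixture $Q$ with $M\ge1$ components satisfies*
$$d_{\rm BL}(P_Y,Q)\ge e^{-C\sqrt M}.$$
*Consequently, the least number of components that achieves $W_2$ or total variation error $\varepsilon$ is $\Theta(\log^2(1/\varepsilon))$.*

The hypothesis holds whenever $F$ is nonconstant and bounded on one side, since the density is then nonzero but vanishes on a half-line. This includes the single ReLU experiment of Monchot et al. (2023). Some hypothesis is needed, because an affine network requires only one component. The proof is in Appendix A.4.

### 4.2. Several outputs

The exponent for the joint law must grow linearly with $r$.

**Proposition 4.2.** *Let $X$ be a nondegenerate Gaussian on $\mathbb R^r$, and let $f$ apply ReLU to each coordinate. There is $c>0$ such that, for small $\varepsilon$, every mixture with $d_{\rm BL}(P_Y,Q)\le\varepsilon$ has at least $c\log^{3r/2}(1/\varepsilon)$ components.*

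Theorem 3.2(a) cannot be extended to all Lipschitz activations. In fact, the exponent $R/2$ in Corollary 3.3 is optimal in the worst case.

**Proposition 4.3.** *For $F(z)=(\cos z_j,\sin z_j)_{j\le R}$, every mixture with $M$ components satisfies $d_{\rm BL}(P_Y,Q)\ge c_RM^{-2/R}$, with $c_R>0$.*

Both proofs are in Appendix A.5.

## 5. Limitations

For $r\ge2$, the optimal worst-case power of $\log(1/\varepsilon)$ for the joint law lies between $3r/2$ and $2r$. We have not determined it.

Our bounds count components and do not bound the time needed to find them. The prefactor depends on the number of linear regions and grows quickly with $R$, so the results are most relevant for noise of low rank. As in (1), the moments of each component are taken to be exact. Finally, merging preserves the output law, and the merged input mixture need not be close to the input law.

## 6. Conclusion

Gaussian mixtures can follow the polyhedral structure of a ReLU network at a cost that is polylogarithmic in the inverse accuracy. This replaces both the error floor of fixed-rule splitting and the polynomial rates of quantization. For output marginals, the order $\log^2(1/\varepsilon)$ is exact. The exact exponent for the joint law and an efficient implementation remain open.

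## A. Mathematical proofs

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. In A.1 to A.3, $C$ denotes constants depending only on $R$, $T$ exceeds such a constant, and $\tau=e^{-T^2/4}$.

We use two published results.

- **Richter's theorem** (Schmüdgen, 2017, Theorem 1.24). Given $n$ integrable real functions on a probability space, some probability measure with at most $n+1$ atoms in that space gives each of them the same integral.
- **Gelbrich's inequality** (Gelbrich, 1990). Replacing two laws by the Gaussians with the same means and covariances does not increase their $W_2$ distance.

### A.1. Splitting

For a label $\theta=(S,s)$, set
$$D_\theta=\{z:\ 1/2\le\beta_j(z)/s_j\le3/2\text{ for all }j\}\subset\operatorname{int}S.$$

**Lemma A.1.** *If $\theta$ is admissible, the covariance of $\mathcal N_\theta$ is at most $I$, and its mean $m$ satisfies*
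$$\|m\|\le T,\qquad 3/4\le\beta_j(m)/s_j\le5/4\quad(0\le j\le R).\tag{4}$$
*Moreover, $\mathcal N_\theta(D_\theta^c)\le C\tau$ and $\mathrm{TV}\big(\gamma,\int\mathcal N_\theta\,d\pi\big)\le C\tau$.*

*Proof.* The mean minimizes $V_\theta$, so $V_\theta(m)\le T^2$. Since $T/a=1/4$, this gives (4).

The precision matrix is $I+a^2\sum_js_j^{-2}\nabla\beta_j\nabla\beta_j^\top$. Hence the covariance is at most $I$, and $\beta_j/s_j$ has variance at most $a^{-2}$. Leaving $D_\theta$ requires one of these variables to deviate from its mean by at least $T/a$. This has probability at most $2(R+1)e^{-T^2/2}$.

Next we identify the law of $Z$ given the label. The substitution $u_j=\beta_j(z)/s_j$ turns $du_j/u_j$ into $ds_j/s_j$, up to sign. On $\{Z\in S\}$, the joint density of $(Z,s)$ is therefore a constant times
$$\Big(\prod_js_j^{-1}\Big)e^{-V_\theta(z)/2}\,\mathbf 1_{D_\theta}(z).$$
So the conditional law of $Z$ is $\mathcal N_\theta(\cdot\mid D_\theta)$. For admissible $\theta$, it is within $C\tau$ of $\mathcal N_\theta$ in total variation.

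It remains to show that the label is defined and admissible with probability at least $1-C\tau$. Put $V=\|Z\|^2+a^2\sum_j(U_j-1)^2$. The density of $a(U_j-1)$ is at most $4\phi$, so $\mathbb Ee^{V/4}\le C$ and $\mathbb P(V>T^2)\le C\tau$. On $\{V\le T^2\}$, the point $Z$ is in the cube, the label is almost surely defined, and $\min V_\theta\le V_\theta(Z)=V\le T^2$.

Finally, $s_j<e^{-T^2}$ implies $\beta_j(Z)<\frac32e^{-T^2}$. The set $\{\min_j\beta_j<t\}$ occupies a fraction at most $R(R+1)t$ of any simplex. Summing over the simplices, this event has probability at most $C(2T)^Re^{-T^2}\le C'\tau$. ∎

### A.2. Merging

Put $\kappa=10R^2$. For $\rho\le R$, let $\mathcal G_\rho$ be the set of Gaussians $\mathcal N(m,\Sigma)$ on $\mathbb R^\rho$ with
$$\|m\|_\infty\le\kappa T,\qquad\kappa^{-1}I\preceq\Sigma\preceq\kappa I.$$
For $\rho=0$, it consists of one point mass.

**Lemma A.2.** *Fix a simplex $S$ and an affine map $G$ of rank $\rho$ on $\mathbb R^R$. There is a family of at most $CT^{2\rho}$ affine maps on $\mathbb R^\rho$, called charts, such that every admissible $\theta=(S,s)$ satisfies*
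$$G_\#\mathcal N_\theta=(\Psi_\theta)_\#\nu_\theta$$
*for a chart $\Psi_\theta$ and a Gaussian $\nu_\theta\in\mathcal G_\rho$, both measurable in $\theta$.*

*Proof.* The case $\rho=0$ is immediate. Otherwise, relabel the vertices so that $s_0=\max_js_j$. By (4), $\sum_js_j\le4/3$.

Write $z=v_0+E\xi$, where $E$ has columns $(s_j/a)(v_j-v_0)$ for $1\le j\le R$. Since $\|v_j-v_0\|\le2T\sqrt R$, we have $\|E\|^2\le R$. In these coordinates, $\beta_j=s_j\xi_j/a$ for $j\ge1$, and $\beta_0=1-\sum_{j\ge1}s_j\xi_j/a$. By (3), the precision matrix of $\xi$ is
$$E^\top E+I+s_0^{-2}(s_js_l)_{1\le j,l\le R},$$
which lies between $I$ and $(2R+1)I$. By (4), each coordinate of the mean of $\xi$ lies in $[3T,5T]$.

Let $A$ be the linear part of $G$, and put $u_j=(s_j/a)A(v_j-v_0)$. These vectors span the range of $A$. Choose $\rho$ of them, indexed by $J$, that span a parallelepiped of maximal volume. This is the barycentric spanner construction (Awerbuch & Kleinberg, 2004). By Cramer's rule, every $u_l$ is a combination of $(u_j)_{j\in J}$ with coefficients in $[-1,1]$. Thus
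$$\sum_{l=1}^R\xi_lu_l=\sum_{j\in J}(B\xi)_ju_j,$$
where $B$ has entries in $[-1,1]$ and contains $I_\rho$ as a submatrix. In particular, $I\preceq BB^\top\preceq R^2I$.

For $j\in J$, let $\bar s_j$ be the power of two with $\bar s_j\le s_j<2\bar s_j$. Put $\zeta_j=(s_j/\bar s_j)(B\xi)_j$. Then
$$G(z)=\Psi_\theta(\zeta):=G(v_0)+\sum_{j\in J}\zeta_j\,\frac{\bar s_j}{a}A(v_j-v_0).$$
The covariance of $\zeta$ lies between $(2R+1)^{-1}I$ and $4R^2I$, and its mean has sup norm at most $10RT$. So its law $\nu_\theta$ belongs to $\mathcal G_\rho$.

The chart depends only on the vertex $v_0$, the set $J$, and $(\bar s_j)_{j\in J}$. Since $e^{-T^2}\le s_j\le4/3$, there are at most $(R+1)2^R(4T^2)^\rho$ possibilities. Breaking ties in a fixed order makes all choices measurable. ∎

**Lemma A.3.** *There are at most $CT^{2\rho}$ bounded continuous real functions on $\mathbb R^\rho$, including the constant $1$, with the following property. Any two mixtures of members of $\mathcal G_\rho$, finite or not, that give these functions the same integrals are within $C\tau$ in total variation.*

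*Proof.* Let $\omega=6\kappa T$. Take the real and imaginary parts of $e^{2\pi ik\cdot\zeta/\omega}$ for $k\in\mathbb Z^\rho$ with $\|k\|_\infty\le\sqrt\kappa\,\omega T$. Let $p$ be the difference of the two densities, and let $\Omega=[-\omega/2,\omega/2)^\rho$.

Gaussian tail bounds give $\int_{\Omega^c}|p|\le Ce^{-2T^2}$. The Fourier series of the $\omega$-periodization of $p$ gives
$$\|p^{\rm per}\|_{L^1(\Omega)}\le\sum_k|\hat p(2\pi k/\omega)|\le2\sum_{\|k\|_\infty>\sqrt\kappa\omega T}e^{-2\pi^2\|k\|^2/(\kappa\omega^2)}\le2e^{-\pi^2T^2}(1+\sqrt\kappa\,\omega)^\rho.$$
The claim follows from $\|p\|_1\le\|p^{\rm per}\|_{L^1(\Omega)}+2\int_{\Omega^c}|p|$. ∎

We can now specify Step 3. For part (a) of Proposition 3.1, apply Lemma A.2 to each pair $(S,F_S)$. For each $S$, each of its charts $\Psi$, and each function $h$ of Lemma A.3, consider
$$\theta\longmapsto\mathbf 1\{\theta\text{ has simplex }S\text{ and chart }\Psi\}\int h\,d\nu_\theta.$$
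There are at most $CNT^{4r}$ such functions. Richter's theorem gives a law $\sum_{i\le M}w_i\delta_{\theta_i}$ on admissible labels, with $M\le CNT^{4r}$, under which they have the same integrals as under $\pi$.

Taking $h=1$ shows that each class $(S,\Psi)$ keeps its mass. Apply Lemma A.3 within each class of positive mass, push forward by $\Psi$, and sum with the class masses as weights. This yields
$$\mathrm{TV}\Big(\int(F_S)_\#\mathcal N_\theta\,d\pi,\ P_{\bar Y}\Big)\le C\tau.\tag{5}$$

For part (b), form the same list of functions for each of the $d'$ coordinates of the maps $F_S$. Each coordinate has rank at most one. Applying Richter's theorem once to the union of the lists gives $M\le CNd'T^4$, and (5) then holds for every marginal.

### A.3. Upper bounds

*Proof of Proposition 3.1.* We prove (a). Part (b) follows by applying the same argument to each coordinate of $F$, since moment matching commutes with taking marginals.

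Let $\bar F$ equal $F_S$ on the interior of each $S$, and $F$ elsewhere. Then
$$W_2(P_Y,\bar F_\#\gamma)\le\eta.\tag{6}$$
Since $\bar F=F_S$ on $D_\theta$, Lemma A.1 and (5) give
$$\mathrm{TV}(\bar F_\#\gamma,P_{\bar Y})\le C\tau.\tag{7}$$

For an admissible label, the mean $m$ lies in $S$ and $\|m\|\le T$. Hence, for all $z$,
$$\|F_S(z)-F(0)\|\le\Lambda(1+T+\|z-m\|),\qquad\|\bar F(z)-F(0)\|\le\Lambda(1+\|z\|).$$
Both laws in (7) thus have fourth moments about $F(0)$ at most $C(\Lambda T)^4$. Couple them so that they differ with probability at most $C\tau$. The Cauchy–Schwarz inequality gives
$$W_2(\bar F_\#\gamma,P_{\bar Y})\le C\Lambda T\tau^{1/4}.\tag{8}$$

We also have $\|F(z)-F_S(z)\|\le\eta+2\Lambda\|z-m\|\mathbf 1_{D_\theta^c}(z)$, and therefore
$$W_2\big(F_\#\mathcal N_\theta,(F_S)_\#\mathcal N_\theta\big)\le\|F-F_S\|_{L^2(\mathcal N_\theta)}\le\eta+C\Lambda\tau^{1/4}.$$
The second law is Gaussian. By Gelbrich's inequality, the bound remains true when the first is replaced by its moment-matched Gaussian. Mixing the couplings of the components gives
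$$W_2(P_{\bar Y},P_{\tilde Y})\le\eta+C\Lambda\tau^{1/4}.\tag{9}$$

By (6), (8) and (9), the total error is at most $2\eta+C\Lambda Te^{-T^2/16}$. For $A_R$ large enough, $CTe^{-T^2/16}\le\varepsilon$ for all $\varepsilon\le1/2$. The bounds on $M$ follow from $T^2=A_R\log(1/\varepsilon)$. When $\eta=0$, we have $\bar F=F$, and (7) is the total variation claim. ∎

*Proof of Theorem 3.2.* Intersect each piece of $F$ with $[-T,T]^R$, discard the intersections with empty interior, and take closures. This subdivides the cube into at most $K$ polytopes on which $F$ is affine.

Each polytope, and each of its faces, has at most $H+2R$ facets. Its barycentric subdivision has one simplex per complete flag of faces, hence at most $(H+2R)^R$ simplices.

Apply Proposition 3.1 with $\eta=0$. By (4), each mean is in the interior of its simplex, so $F_S$ is the linearization of $F$ at that mean. ∎

*Proof of Corollary 3.3.* For $h\le1$, a regular grid subdivides the cube into $N\le C(T/h)^R$ simplices of diameter at most $h$.

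For Lipschitz $F$, let $F_S$ be the value of $F$ at a point of $S$. The rank is zero and $\eta\le\Lambda h$, so we take $h=\varepsilon$.

If the Jacobian is Lipschitz, let $F_S$ be the first-order Taylor polynomial at a point of $S$. The rank is at most $R$ and $\eta=O(h^2)$, so we take $h=\sqrt\varepsilon$.

In both cases, Proposition 3.1(a) gives error $O(\varepsilon)$ for small $\varepsilon$, with the stated number of components. ∎

### A.4. Lower bound for a single output

**Lemma A.4.** *For piecewise affine scalar $F$, the law $P_Y$ consists of finitely many atoms and a density. Finitely many points divide $\mathbb R$ into intervals on each of which this density agrees with an entire function.*

*Proof.* Let $\mathcal E_n$ be the space of entire functions on $\mathbb C^n$ satisfying $|G(x+iy)|\le Ce^{C\|y\|^2}$ for some $C$. Let $\mathcal F_n$ consist of the functions on $\mathbb R^n$ that are almost everywhere equal to finite sums of terms $\mathbf 1_DG$, with $D$ a polyhedron and $G\in\mathcal E_n$.

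We claim that integrating the last variable against $\phi$ maps $\mathcal F_n$ into $\mathcal F_{n-1}$. The space $\mathbb R^{n-1}$ splits into finitely many polyhedra on which the section of $D$ is either empty or an interval with affine or infinite endpoints. It thus suffices to consider
$$\int_{\mathbb R}G(x,t)\phi(t)\,dt\qquad\text{and}\qquad\int_{-\infty}^0G(x,\ell(x)+t)\,\phi(\ell(x)+t)\,dt,$$
with $\ell$ affine. Both belong to $\mathcal E_{n-1}$, because $|\phi(u+iv)|=\phi(u)e^{v^2/2}$.

A piece on which $F$ is constant contributes at most an atom. On any other piece $D$ with nonempty interior, rotate the coordinates so that $F$ is a nonconstant affine function of $z_1$. Integrating $\mathbf 1_D$ over the other coordinates shows that the restriction of $\gamma$ to $D$ has first marginal density in $\phi\cdot\mathcal F_1$. Summing over the pieces proves the lemma. ∎

**Lemma A.5.** *Let $g$ be bounded and continuous, with at most $n_0$ real zeros. Suppose that $\int x^jg=0$ for $0\le j<n_1$, these integrals being absolutely convergent. Put $u(x,s)=\int g\,d\mathcal N(x,s)$. Then $u=\partial_xu=0$ at no more than $(n_0-n_1)/2$ points of $\mathbb R\times(0,\infty)$.*

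*Proof.* Write $\mathrm{sc}(v)$ for the number of sign changes of $v$. We first recall Laguerre's rule: if $v$ is bounded and continuous with finitely many zeros, then its convolution with a nondegenerate Gaussian has at most $\mathrm{sc}(v)$ real zeros, counted with multiplicity.

To see this, note that up to a positive factor and a rescaling of $x$, the convolution is $I(x)=\int e^{xy}\tilde v(y)\,dy$, where $\tilde v$ has Gaussian decay and the signs of $v$. If $\tilde v$ has no sign change, $I$ has no zero. If it changes sign at $y_0$, then $e^{xy_0}(e^{-xy_0}I)'$ is the transform of $(y-y_0)\tilde v(y)$, which has one sign change fewer. Rolle's theorem and induction prove the rule.

Now take finitely many multiple zeros of $u$, with $q_l$ of them at time $s_l$, where $0<s_1<\dots<s_L$. Put $s_0=0$. A multiple zero contributes at least two more to the count with multiplicity than to the count of sign changes. By the semigroup property and Laguerre's rule,
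$$\mathrm{sc}(u(\cdot,s_l))\le\mathrm{sc}(u(\cdot,s_{l-1}))-2q_l.$$

The nonzero function $u(\cdot,s_L)$ is still orthogonal to all polynomials of degree less than $n_1$. It has at least $n_1$ sign changes, since otherwise one such polynomial would match its signs. Therefore $n_1\le n_0-2\sum_lq_l$. ∎

**Lemma A.6.** *Let $k\ge0$ be an integer. Let $\mathcal N(\mu_i,s_i)$, $1\le i\le M$, have nonzero means and distinct positive variances. There is a smooth function $g$ whose integral vanishes against each of these Gaussians and each polynomial of degree at most $k$, and such that*
$$\int_0^\infty x^kg(x)\,dx=1,\qquad|g(x)|\le B(1+|x|)^{-k-3},\qquad|g'(x)|\le B,$$
*where $B=e^{C_k\sqrt M}$ and $C_k$ depends only on $k$.*

*Proof.* **Construction.** Put $n=2M+k+3$ and $t_j=e^{-j/\sqrt n}$. For a real polynomial $A$ of degree at most $2M$, define
$$\psi(z)=\frac{A(z)}{\prod_{j=1}^n(z+t_j)}=\sum_{j=1}^n\frac{c_j}{z+t_j},\qquad g(x)=\operatorname{Re}\big[\mathrm i^{k+1}\psi(\mathrm ix)\big].$$
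Define $u$ as in Lemma A.5. The conditions $u(\mu_i,s_i)=\partial_xu(\mu_i,s_i)=0$ are $2M$ homogeneous linear equations in $2M+1$ coefficients. Choose a solution $A\ne0$.

The bounded harmonic extension of $g$ to $y>0$ is $U(x,y)=\operatorname{Re}[\mathrm i^{k+1}\psi(y+\mathrm ix)]$. Since $\psi$ is nonconstant, $g$ is not identically zero. It is a polynomial of degree at most $2M+n$ divided by $\prod_j(x^2+t_j^2)$, so it has at most $4M+k+3$ real zeros.

The function $\psi$ has no pole in the closed right half-plane and is $O(|z|^{-k-3})$. Cauchy's theorem, applied in that half-plane and in the first quadrant, gives
$$\int_{\mathbb R}x^jg=0\quad(0\le j\le k+1),\qquad\int_0^\infty x^kg(x)\,dx=\int_0^\infty y^k\psi(y)\,dy.\tag{10}$$

**Constant sign.** By Lemma A.5 with $n_1=k+2$, the function $u$ has at most $2M$ multiple zeros. Since $g(-x)=(-1)^{k+1}g(x)$, the $2M$ distinct points $(\pm\mu_i,s_i)$ exhaust them. In particular, there is none on $x=0$. We combine this with the fact that the Poisson kernel is a positive scale mixture of centered Gaussians.

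If $k$ is odd, then $\partial_xu(0,s)=0$, so $u(0,s)$ has a constant strict sign. Hence so does $U(0,y)=\pm\psi(y)$.

If $k$ is even, then $u(0,s)=0$, so $\partial_xu(0,s)$ has a constant strict sign. Hence so does $\partial_xU(0,y)=\pm\psi'(y)$, and so does $\psi$, because $\psi(\infty)=0$.

In both cases, we can rescale $A$ so that $\psi>0$ on $(0,\infty)$ and the last two integrals in (10) equal one.

**Size.** We have
$$\Theta:=\max_l\prod_{p\ne l}\frac{t_l+t_p}{|t_l-t_p|}\le\prod_{q\ge1}\coth^2\frac q{2\sqrt n}\le\exp\Big(4\sqrt n\int_0^\infty\log\coth t\,dt\Big)=e^{\pi^2\sqrt n/2}.$$
Take $\lambda\in[e^{-1/\sqrt n},1]$. Interpolate $A$ at the $n$ nodes $y_l=\lambda t_l$ and evaluate at $-t_j$. Since $c_j=A(-t_j)/\prod_{p\ne j}(t_p-t_j)$, we obtain
$$|c_j|\le\sum_l\psi(y_l)\Big[(y_l+t_l)\prod_{p\ne l}\frac{y_l+t_p}{|y_l-y_p|}\Big]\Big[\frac{t_j+y_j}{t_j+y_l}\prod_{p\ne j}\frac{t_j+y_p}{|t_p-t_j|}\Big].$$
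The first bracket is at most $2\lambda^{-n}\Theta\le2e^{\sqrt n}\Theta$, and the second is at most $2\Theta$.

We average over $\lambda$, which ranges over an interval of length at least $1/(2\sqrt n)$. Positivity of $\psi$ gives
$$\int\sum_l\psi(\lambda t_l)\,d\lambda=\sum_{l=1}^nt_l^{-1}\int_{t_{l+1}}^{t_l}\psi\le t_{n+1}^{-k-1}\int_0^\infty y^k\psi(y)\,dy\le e^{2(k+1)\sqrt n}.$$
Thus $\sum_j|c_j|\le e^{C_k\sqrt M}$.

Since $t_j\ge e^{-\sqrt n}$, the partial fraction expansion bounds $|g|$ and $|g'|$ by $e^{C_k\sqrt M}$, after enlarging $C_k$. The Laurent series of $\psi$ at infinity has no term before $z^{-k-3}$, and its coefficients are bounded by $\sum_j|c_j|$. So $|g(x)|\le2|x|^{-k-3}\sum_j|c_j|$ for $|x|\ge2$. ∎

*Proof of Proposition 4.1.* By Lemma A.4 and the hypothesis, there is a point at which the entire functions representing the density on its two sides differ. Translate this point to $0$. Near it, the density is
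$$p_0(x)+b\,x^k\mathbf 1_{x>0}+O(|x|^{k+1}),$$
for some $k\ge0$, some $b\ne0$, and a polynomial $p_0$ of degree at most $k$.

Subtract $P_Y(\{0\})\delta_0$ from both $P_Y$ and $Q$, and call the results $P'$ and $Q'$. Then $Q'$ is a signed combination of at most $M+1$ Gaussians. By continuity of $d_{\rm BL}$ in their parameters, we may assume that their means are nonzero and their variances are positive and distinct.

Let $\Delta=P'-(p_0+bx^k\mathbf 1_{x>0})\,dx$. Splitting the integral into a fixed small neighborhood of $0$ and its complement gives
$$\int(1+|x|/h)^{-k-3}\,d|\Delta|\le C_0h^{k+2}\qquad(0<h\le1),$$
where $C_0\ge|b|$ depends only on $P_Y$.

Apply Lemma A.6 to the components of $Q'$ rescaled by $1/h$. The bound $B\ge1$ does not depend on $h$, and
$$\Big|\int g(x/h)\,d(P'-Q')\Big|\ge|b|h^{k+1}-C_0Bh^{k+2}.$$
Choose $h=|b|/(2C_0B)$. The supremum norm and the Lipschitz constant of $g(\cdot/h)$ are at most $B/h$. Therefore
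$$d_{\rm BL}(P_Y,Q)\ge\frac{|b|h^{k+2}}{2B}\ge e^{-C\sqrt M}.$$
The matching upper bound is Theorem 3.2. ∎

### A.5. Lower bounds for several outputs

*Proof of Proposition 4.2.* Constants may depend on $r$ and $P_X$. Define $\alpha$ by $\Phi(-\alpha)=\varepsilon^{1/4}$. For small $\varepsilon$, we have $\varepsilon\le e^{-2\alpha^2}$ and $\alpha^2\asymp\log(1/\varepsilon)$. We may assume $M\le\alpha^{3r}$, since otherwise there is nothing to prove.

Call a component *heavy* if its weight is at least $\varepsilon^{1/4}$. The other components have total weight at most $\alpha^{3r}e^{-\alpha^2/2}$.

The test function $\min(\sqrt\varepsilon,(-y_j)_+)$ vanishes on the support of $P_Y$, so $Q(y_j\le-\sqrt\varepsilon)\le\sqrt\varepsilon$. A heavy component thus gives this event probability at most $\Phi(-\alpha)$. Its coordinate means and standard deviations satisfy
$$\alpha\sigma_j\le m_j+\sqrt\varepsilon.\tag{11}$$

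Put $\delta=e^{-\alpha^2/(200r)}$. Fix powers of four $t_1,\dots,t_r\in[\delta,1]$, let $v=\prod_jt_j\ge e^{-\alpha^2/200}$, and pass to the coordinates $y_j/t_j$. In these coordinates:

- the density of $P_Y$ on $(0,8)^r$ is between $cv$ and $Cv$;
- the bounded Lipschitz error is at most $\varepsilon/\delta=o(v/\alpha)$;
- heavy components satisfy $\alpha\sigma_j\le m_j+1$, by (11).

Let $I$ be the set of heavy components with mean in $[2,6]^r$. Under each of them, the expected distance to the mean is at most $7\sqrt r/\alpha$. The function $\min(1,\operatorname{dist}(\cdot,\mathbb R^r\setminus(1,7)^r))$ therefore has integral at least $1/2$ against each of them. Testing with it shows that their total weight is at most $Cv$.

Any other heavy component has a coordinate with $m_j\notin[2,6]$. For this coordinate,
$$\operatorname{dist}(m_j,[3,5])\ge(m_j+1)/7\ge\alpha\sigma_j/7,$$
so the component gives $[3,5]^r$ mass at most $e^{-\alpha^2/98}$.

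Let $h$ be the minimum of $1$, the distance to $\mathbb R^r\setminus(3,5)^r$, and the distance to the set of means of $I$. The preceding estimates give
$$\int h\,dQ\le Cv/\alpha+e^{-\alpha^2/98}+\alpha^{3r}e^{-\alpha^2/2}\le C'v/\alpha.$$
For small $c$, balls of radius $c(|I|+1)^{-1/r}$ around these means cover at most half of $[3.5,4.5]^r$. Hence
$$\int h\,dP_Y\ge c'v(|I|+1)^{-1/r}.$$
Comparing the two integrals gives $|I|\ge c''\alpha^r$ for large $\alpha$.

Different choices of $(t_j)$ give disjoint sets $I$, and there are at least $c\alpha^{2r}$ choices. Thus $M\ge c\alpha^{3r}$. ∎

*Proof of Proposition 4.3.* The law $P_Y$ is supported on the sphere $\|y\|^2=R$. Let $h$ be the minimum of $1$ and the distance to this sphere. Then $h(y)\ge c\min(1,|\|y\|^2-R|)$.

Consider a Gaussian whose covariance $\Sigma$ has largest eigenvalue $\sigma^2$, and condition on all its other principal coordinates. Then $\|y\|^2-R$ is a quadratic polynomial in a standard normal variable, with leading coefficient $\sigma^2$. Its modulus is at least $\sigma^2/16$ outside two intervals of length $1/2$, hence with probability at least $1/2$. So the integral of $h$ against this Gaussian is at least $c\min(1,\operatorname{Tr}\Sigma)$.

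Write $Q=\sum_iw_i\mathcal N(m_i,\Sigma_i)$ and $\varepsilon=d_{\rm BL}(P_Y,Q)\le2$. Testing with $h$ gives
$$\sum_iw_i\min(1,\operatorname{Tr}\Sigma_i)\le C\varepsilon.$$
For $h_1(y)=\min(1,\min_i\|y-m_i\|)$, Jensen's inequality then gives $\int h_1\,dQ\le C\sqrt\varepsilon$.

On the other hand, $P_Y$ has a bounded density on an $R$-dimensional torus, so it gives mass at most $Ct^R$ to every ball of radius $t$. It follows that $\int h_1\,dP_Y\ge cM^{-1/R}$. Hence $cM^{-1/R}\le\varepsilon+C\sqrt\varepsilon$, which proves the claim. ∎
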